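\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\oN}{\mathcal N}
\newcommand{\oP}{\mathcal P}
\newcommand{\oL}{\mathcal L}
\newcommand{\oR}{\mathcal R}
\newcommand{\SL}{S_{\mathcal L}}
\newcommand{\SR}{S_{\mathcal R}}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bX}{\overline X}
\newcommand{\bU}{\overline U}
\DeclareMathOperator{\lcm}{lcm}

\title{Dominance and Periods in Partizan Subtraction Games\\ with Two Moves per Player}
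\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a partizan subtraction game, Left and Right take tokens from a heap in turn, each using their own finite set of amounts. For the sets $\{a,b\}$ and $\{c,d\}$, with $a<b$, Duch\^ene, Heinrich, Nowakowski and Parreau proved that Left wins all large heaps when $(c,d)$ is far from a finite union of lines, and left the points near these lines open. We give a necessary and sufficient arithmetic condition, valid when $\max(c,d)\geq 3b^2$ or $b=a+1$. In the first of these ranges we also determine the periodic part of the outcome sequence. With no restriction on the four moves, we prove that the period divides $\lcm(a+c,b+d)$ or $\lcm(a+d,b+c)$, and that the preperiod is $O((a+b+c+d)^3)$. We then show that, in all but $O(N^3\log N)$ of the games with $a,b,c,d\leq N$, one of the players wins all large heaps. In contrast, if one player has at least two moves and the other at least three, a positive proportion of the games have no such player.
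\end{abstract}

\section{Introduction}

A partizan subtraction game $(\SL,\SR)$ is given by two finite nonempty sets of positive integers. A position is a heap of $n$ tokens. On her turn Left decreases $n$ by an element of $\SL$, on his turn Right decreases it by an element of $\SR$, and whoever has no legal move loses. The outcome $o(n)$ is $\oL$ (resp.\ $\oR$) if Left (resp.\ Right) wins whoever starts, $\oN$ if the first player wins, and $\oP$ if the second player wins. These games are due to Fraenkel and Kotzig, who proved the following result.

\begin{theorem}[Fraenkel and Kotzig \cite{FK}]\label{thm:FK}
For all finite sets $\SL$ and $\SR$, the sequence $o(0),o(1),\ldots$ is periodic from some point on.
\end{theorem}

Games can therefore be classified by the outcomes that occur infinitely often. The first class below comes from \cite{FK}, and the others from Duch\^ene, Heinrich, Nowakowski and Parreau \cite{DHNP}.

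\begin{definition}
Left \emph{strongly dominates}, written $\SL\succ\SR$, if $o(n)=\oL$ for all large $n$. She \emph{weakly dominates} if $\oL$ occurs infinitely often and $\oR$ does not. The same terms apply to Right. A game is \emph{fair} if both $\oL$ and $\oR$ occur infinitely often, and \emph{ultimately impartial} if neither does. The sets $\SL$ and $\SR$ are \emph{incomparable} if no player strongly dominates.
\end{definition}

The games with at most three moves in total are classified in \cite{DHNP}. The main theorem of that paper concerns the next case, where each player has two moves.

\begin{theorem}[{\cite[Theorem 26]{DHNP}}]\label{thm:DHNP}
Let $a<b<c<d$ and $A=\lceil a/(b-a)\rceil+1$. Let $T$ be the set of points $(x,y)$ with $\gcd(a+x,a+y)\geq\max(a+x,a+y)/A$, which lies on finitely many lines. If $(c,d)$ is at $\ell^1$-distance at least $2A(a+2b)$ from $T$, then $\{a,b\}\succ\{c,d\}$.
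\end{theorem}

For each $\{a,b\}$, this leaves infinitely many pairs $(c,d)$ undecided. It also says nothing when the four moves are of similar size, since its hypothesis forces $d>8b$. We know of no later progress on these points. The closest recent work is that of Dargad and Larsson \cite{DL}, who solve the games $(\{1,\ldots,a\},\{\tau+1,\ldots,b\})$ and find that dominance changes sides at a single value of $\tau$. Impartial subtraction games are surveyed in \cite{LS}.

We improve Theorem~\ref{thm:DHNP} in two directions. First, we replace it by a necessary and sufficient condition when $\max(c,d)\geq3b^2$, and we give the periodic part of the outcome sequence throughout this range. For each $\{a,b\}$, this covers all but finitely many pairs $(c,d)$. The condition holds for all $(c,d)$ when $b=a+1$. Second, we bound the period and the preperiod of every game with two moves per player, and prove that almost all of these games are strongly dominated when the four moves vary together.

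These two directions occupy Sections~\ref{sec:fixed} and~\ref{sec:arbitrary}, whose main proofs are independent. In Section~\ref{sec:sizes} we find all the sizes $|\SL|,|\SR|$ for which almost every game is strongly dominated.

\medskip

We use the following notation. Intervals are intervals of integers, and $0\in\NN$. Let $X$ (resp.\ $Y$) be the set of heaps that Left (resp.\ Right) loses when moving first. These sets are determined recursively by
\[
U:=\NN\setminus Y=X+\SR,\qquad V:=\NN\setminus X=Y+\SL .
\]
The outcome is $\oR$ on $X\cap U$, $\oP$ on $X\setminus U$, $\oN$ on $U\setminus X$, and $\oL$ elsewhere. Hence Left strongly dominates if and only if $X$ is finite, and Right does if and only if $X$ is cofinite. By Theorem~\ref{thm:FK}, there are periodic sets $\bX,\bU\subseteq\ZZ$ that agree with $X,U$ on large integers.

In Sections~\ref{sec:fixed} and~\ref{sec:arbitrary} we have $\SL=\{a,b\}$ with $a<b$, and $\SR=\{c,d\}$ with $c\neq d$. We put
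\[
k=b-a,\qquad \gamma=\gcd(a+c,\,a+d,\,b+c,\,b+d).
\]
Thus one move of each player does not change $n$ modulo $\gamma$. We have $[0,a)\subseteq X$ and
\begin{equation}\label{eq:rec}
n\in X\iff n-a\in U\text{ and }n-b\in U\qquad(n\geq b).
\end{equation}

\section{When $\SL$ is fixed}\label{sec:fixed}

In this section we do not assume that $c<d$. The behavior of the game depends on the following arithmetic data.

\begin{definition}
A \emph{relation} consists of a labelling $\SR=\{c,d\}$, in either order, and of coprime integers $u\geq1$ and $v\geq0$ such that
\[
e:=u(a+c)-v(b+d)\geq0 .
\]
It is \emph{short} if $e+(u+v-2)k<a$. With $h=\gcd(e,k)$, its \emph{slack} is
\[
\sigma=a+h-e-(u+v-1)k .
\]
\end{definition}

Note that $\gamma$ divides $h$. As $h\leq k$, a relation with positive slack is short, and the converse holds when $k=1$. A short relation has $e<b$ and $u+v\leq a+1$. So for fixed $a$ and $b$, the points $(c,d)$ that admit one lie on finitely many explicit lines. If $v=0$, then $u=1$ and $\sigma=h-c$, and the relation is short exactly when $c<k$.

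We will prove the following two theorems.

\begin{theorem}\label{thm:criterion}
Let $\SL=\{a,b\}$ with $a<b$, and let $|\SR|=2$.
\begin{enumerate}[(i)]
\item If no relation is short, then $\SL\succ\SR$.
\item If some relation has positive slack, then $\SL\not\succ\SR$.
\item Assume that $\max\SR\geq3b^2$ or that $b=a+1$. Then $\SL\succ\SR$ if and only if no relation has positive slack.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:words}
Assume that $\max\SR\geq3b^2$, and consider a relation with slack $\sigma>0$.
\begin{enumerate}[(i)]
\item If $e>0$ and $\sigma\geq\gamma$, then Right strongly dominates.
\item If $e>0$ and $\sigma<\gamma$, then large heaps have the same outcomes as in $(\{\sigma\},\{\gamma-\sigma\})$. The sets are incomparable. Left weakly dominates if $2\sigma<\gamma$, Right weakly dominates if $2\sigma>\gamma$, and the game is ultimately impartial if $2\sigma=\gamma$.
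\item If $e=0$, then Left dominates weakly but not strongly, and the least period is $\lcm(a+c,b+d)$. More precisely, let $g=\gcd(a+c,b+d)$, and for $m\in\ZZ$ define $i_m\in[0,u)$ and $j_m\in[0,v)$ by $m\equiv i_mv+j_mu\pmod{uv}$. Then
\[
\bX=\{\,mg+x:\ m\in\ZZ,\ \ i_mk\leq x<a-j_mk,\ \ (x\bmod k)<\sigma\,\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:criterion}(i) already contains Theorem~\ref{thm:DHNP}. Indeed, when $c,d>b$, a short relation satisfies $1\leq u,v\leq\lceil a/k\rceil$ and $0<u(a+c)-v(a+d)<b$. With $t=\lfloor(a+c)/v\rfloor$, the point $(c,d)$ is then at distance less than $2b$ from $(vt-a,ut-a)\in T$.

The two theorems also show that no game with $\max\SR\geq3b^2$ is fair. This bound is optimal up to its constant factor, since $(\{b-1,b\},\{1,b^2-b\})$ is fair for every $b\geq3$ \cite[Example 5]{DHNP}.
\end{remark}

\begin{example}
Figure 1 of \cite{DHNP} shows computations for $\SL=\{7,9\}$ and $\SL=\{4,11\}$. For $\{7,9\}$, every short relation has positive slack. So, with no restriction on the size of $c$ and $d$, Left fails to dominate strongly if and only if
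\[
0\leq u(c+7)-v(d+9)\leq10-2(u+v)
\]
for some labelling and some coprime $u\geq1$, $v\geq0$. For $\{4,11\}$ and $\max\SR\geq363$, she fails to do so if and only if $|c-d|=7$ or $3\in\SR$.
\end{example}

\subsection{Case of a positive slack}

Here we exhibit arithmetic progressions in $X$ that reproduce themselves.

\begin{lemma}\label{lem:growth}
Consider a relation with $\sigma>0$. If $e>0$, then $[0,\sigma)+\gamma\ZZ\subseteq\bX$. If $e=0$, then $X$ contains $Mv(b+d)+x$ whenever $M\geq0$, $0\leq x<a$ and $(x\bmod k)<\sigma$.
\end{lemma}

\begin{proof}
Fix $r$ with $0\leq r<\min(h,\sigma)$, and assume first that $v\geq1$. For a positive multiple $\ell$ of $h$, write $\langle x,\ell\rangle=\{x,x+h,\ldots,x+\ell-h\}$. By \eqref{eq:rec}, if $\langle x,\ell\rangle\subseteq U$ and $\ell>k$, then $\langle x+b,\ell-k\rangle\subseteq X$.

Suppose that $\langle x,\ell\rangle\subseteq X$ with $\ell\geq e+(u+v-1)k$. Alternating the last observation with $X+d\subseteq U$, or with $X+c\subseteq U$, we find that $U$ contains
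\[
\langle x+v(b+d)-b,\ \ell-(v-1)k\rangle\quad\text{and}\quad\langle x+u(b+c)-b,\ \ell-(u-1)k\rangle .
\]
The second progression starts $e+uk$ after the first one. This offset is a multiple of $h$ and is at most $\ell-(v-1)k$. So the union contains $\langle x+v(b+d)-b,\ \ell+e+k\rangle$, and therefore $\langle x+v(b+d),\ \ell+e\rangle\subseteq X$.

Now $[0,a)$ contains $\langle r,\ell\rangle$ for $\ell=h\lceil(a-r)/h\rceil$. We have $\ell>a-\sigma=e+(u+v-1)k-h$, and both sides are multiples of $h$, so $\ell\geq e+(u+v-1)k$. By induction,
\[
\langle r+Mv(b+d),\ \ell+Me\rangle\subseteq X\qquad\text{for all }M\geq0 .
\]
This settles the case $e=0$, in which $v\geq1$ and $h=k$. If $e>0$, these progressions become arbitrarily long, so $\bX$ contains a whole class modulo $h$ inside $r+\gamma\ZZ$.

The same conclusion holds when $v=0$. In that case $a\equiv b\equiv-c\pmod h$ and $r<h-c$. From a heap $n\equiv r\pmod h$, any move of Left leaves a heap with residue $r+c\in[c,h)$. Right can then remove $c$ tokens and restore the residue $r$. Hence $r+h\NN\subseteq X$.

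Finally, let $D\subseteq\bX$ be a class modulo $h$. Since $h$ divides $k$, \eqref{eq:rec} shows that $D+a+c$ and $D+a+d$ also lie in $\bX$. As $\gcd(h,a+c,a+d)=\gamma$, we obtain $r+\gamma\ZZ\subseteq\bX$. This suffices, because $\gamma\leq h$.
\end{proof}

\subsection{Case without a short relation}

The proof of Theorem~\ref{thm:DHNP} attaches an interval to each pair $(i,j)$ counting Right's two moves, and requires these intervals to be far apart. We use the same counts, but we group the pairs into levels, inside which the intervals may overlap.

Given coprime integers $u,v\geq1$, put $X_0=[0,a)$, $X_m=\emptyset$ for $m<0$, and
\[
U_m=(X_{m-v}+c)\cup(X_{m-u}+d),\qquad X_m=(U_m+a)\cap(U_m+b)\qquad(m\geq1).
\]
By induction, $X_m\subseteq X$ and $U_m\subseteq U$.

Let $n\in U_m$ and $\alpha\in\SL$. Right can move from $n$ to $X_{m-v}$ by playing $c$, or to $X_{m-u}$ by playing $d$. If the new level $m'$ is positive, Left can answer $\alpha$ and reach $U_{m'}$. We continue in this way until $X_0$ is reached, and call the resulting play an \emph{$\alpha$-descent}. If Right plays $c$ exactly $i$ times and $d$ exactly $j$ times, then
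\begin{equation}\label{eq:descent}
n=x-\alpha+i(\alpha+c)+j(\alpha+d),\qquad 0\leq x<a,\qquad iv+ju=m .
\end{equation}

\begin{lemma}\label{lem:levels}
Assume that $c,d\geq k$, and let $C$ be a class modulo $\gamma$. Suppose that no $n\in C$ satisfies $n-a\in U_m$ and $n-b\in U_{m'}$ with $m\neq m'$. Then $X\cap C\subseteq\bigcup_mX_m$.
\end{lemma}

\begin{proof}
We use induction on $n\in X\cap C$. If $n<a$, then $n\in X_0$. Otherwise $n-a\in U$, so $n\geq a+\min(c,d)\geq b$, and $n-b\in U$ as well. Right's winning moves from $n-a$ and $n-b$ lead to smaller elements of $X\cap C$. Hence $n-a\in U_m$ and $n-b\in U_{m'}$ for some $m,m'$. By assumption $m=m'$, so $n\in X_m$.
\end{proof}

\begin{lemma}\label{lem:noshort}
If no relation is short, then $X$ is finite.
\end{lemma}

\begin{proof}
The two relations with $v=0$ are not short, so $c,d\geq k$. Descend the Stern--Brocot tree \cite[Section 4.5]{GKP} until a fraction $v/u$ satisfies
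\begin{equation}\label{eq:SB}
\frac{a+c}{b+d}<\frac vu<\frac{b+c}{a+d}.
\end{equation}
This fraction is the mediant of fractions $v_1/u_1\leq(a+c)/(b+d)$ and $v_2/u_2\geq(b+c)/(a+d)$, possibly $0/1$ or $1/0$, with $u_1v-v_1u=uv_2-vu_2=1$. We use the levels defined by $(u,v)$.

Put $y(s,t)=s(b+c)-t(a+d)$. We claim that $y(s,t)\geq b+k$ for all $s,t\in\NN$ with $sv>tu$. If $t/s\leq v_1/u_1$, then $(s,t)$ is a multiple of a relation, and for that relation the inequality says exactly that it is not short. Otherwise $(s,t)$ is a combination of $(u_1,v_1)$ and $(u,v)$ with positive integer coefficients. Since $y(u_1,v_1)\geq b+k$ and $y(u,v)>0$, the claim follows.

Let $n\in U_m$ and $n'\in U_{m'}$ with $m<m'$. An $a$-descent from $n$ and a $b$-descent from $n'$ give
\[
n'-n>-b+i'(b+c)+j'(b+d)-i(a+c)-j(a+d),
\]
where $(i'-i)v+(j'-j)u>0$. The situation is symmetric under exchanging $c$ with $d$ and $u$ with $v$, so we may assume that $i'>i$. With $s=i'-i$ and $t=\max(j-j',0)$ we have $sv>tu$, and so $n'-n>y(s,t)-b\geq k$. Thus Lemma~\ref{lem:levels} applies to every class, and $X=\bigcup_mX_m$.

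By \eqref{eq:descent}, every $n\in X_m$ satisfies
\[
m\min\Bigl(\frac{b+c}v,\frac{b+d}u\Bigr)\leq n<a+m\max\Bigl(\frac{a+c}v,\frac{a+d}u\Bigr).
\]
By \eqref{eq:SB}, the minimum exceeds the maximum. So $X_m$ is empty for large $m$.
\end{proof}

\subsection{Case $\max\SR\geq3b^2$}

It remains to show that Lemma~\ref{lem:growth} accounts for everything Right can achieve. Consider a relation with $v\geq1$ and the levels defined by its pair $(u,v)$. Put
\[
y=u(b+c)-v(a+d)=e+(u+v)k,
\]
so that $\gcd(y,k)=h$ and $\sigma=b+h-y$. For $n\in U_m$, choose integers $i,j$ with $iv+ju=m$, and let
\[
\psi_m(n)=\bigl(n+b-i(b+c)-j(a+d)\bigr)\bmod y .
\]
This does not depend on the choice, since $(i,j)$ is unique up to multiples of $(u,-v)$.

\begin{lemma}\label{lem:psi}
Let $n\in U_m$, and assume that $(\psi_m(n)\bmod h)\geq\sigma$. Then every $a$-descent from $n$ has $i,j<y$. In particular, $m<y(u+v)$.
\end{lemma}

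\begin{proof}
Consider a move of Right to some $X_{m'}$ with $m'>0$, followed by a move of Left. The pairs of moves $(c,b)$ and $(d,a)$ preserve $\psi$, the pair $(c,a)$ adds $k$ to it, and the pair $(d,b)$ subtracts $k$. If instead Right moves to $x\in X_0$, then before his move $\psi\equiv x$ or $\psi\equiv x+k$, according to whether he plays $c$ or $d$. Letting Left answer $c$ by $b$ and $d$ by $a$, we see that $\psi$ only takes values in $[0,b)$, at every level.

Let $r=\psi_m(n)\bmod h$. Since $r\geq\sigma$, we have $b\leq y-h+r<y$. So $y>b$, and $\psi$ never takes the value $y-h+r$. However, this value is reached from $\psi_m(n)$ by fewer than $y/h$ additions of $k$ modulo $y$, and also by fewer than $y/h$ subtractions.

Along an $a$-descent with counts $(i,j)$, the function $\psi$ takes the values $\psi_m(n)+tk$ for $0\leq t<i$. Hence $i<y/h$. In the same way, a $b$-descent from $n$ with counts $(i',j')$ has $j'<y/h$. Write $(i',j')=(i+su,\,j-sv)$. Comparing the two expressions \eqref{eq:descent} of $n$ gives
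\[
x-x'+k=(i+j')k+sy .
\]
The left side is less than $b$, and $b<y$. So $s\leq0$, and $j\leq j'<y$.
\end{proof}

\begin{lemma}\label{lem:extinction}
Assume that $\max\SR\geq3b^2$, and consider a short relation, with slack $\sigma$ of any sign. If a class $C$ modulo $\gamma$ does not meet $[0,\sigma)$, then $X\cap C$ is finite.
\end{lemma}

\begin{proof}
Let $C'=C-a=C-b=C+c=C+d$.

\emph{Assume first that $v\geq1$.} Put $\delta=u(a+c)-v(a+d)=e+vk$. As the relation is short, we have $u,v,\delta<b$ and $y<2b$. If one of $a+c$ and $a+d$ were less than $b$, the other would be less than $b^2+b$. Hence $c,d\geq k$.

For $n\in U_m\cap C'$, the integer $\psi_m(n)\bmod h$ belongs to $C$, so it is at least $\sigma$. By Lemma~\ref{lem:psi}, only finitely many sets $U_m$ meet $C'$, and so only finitely many sets $X_m$ meet $C$. It is now enough to check the hypothesis of Lemma~\ref{lem:levels}.

Suppose that $n\in C$, $n-a\in U_m$ and $n-b\in U_{m'}$. Take $a$-descents from both positions, with counts $(i,j)$ and $(i',j')$. All four counts are less than $2b$ by Lemma~\ref{lem:psi}. By \eqref{eq:descent}, the integer $\Theta=(i-i')(a+c)+(j-j')(a+d)$ satisfies $|\Theta|<b$. Moreover,
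\[
(m-m')(a+c)=v\Theta+(j-j')\delta,\qquad(m-m')(a+d)=u\Theta-(i-i')\delta .
\]
Both right sides are less than $3b^2$ in absolute value. Since $\max(c,d)\geq3b^2$, we get $m=m'$.

\emph{Assume now that $v=0$.} Then $c<k$, $d\geq3b^2$, $h=\gcd(a+c,b+c)$ and $\sigma=h-c$. We adapt the arguments of \cite[Claims 12 and 19]{DHNP} to a single residue class.

Every $n\in C'$ has $(n\bmod h)<c$, since otherwise $(n-c)\bmod h$ would lie in $C\cap[0,\sigma)$. Let $n\in C'\cap[2b^2,d)$. As $(a+c)(b+c)<2b^2$, the integer $n-(n\bmod h)$ is a multiple of $h$ that is at least $(a+c)(b+c)$. So it is a nonnegative integer combination of $a+c$ and $b+c$. Right can only play $c$ from such a heap, so Left, moving second, can bring it down to $n\bmod h$, where Right has no move. Thus $C'\cap[2b^2,d)\subseteq Y$.

Next, we show by induction on $n\in Y\cap C'$ that $n+d+\alpha\in Y$ for each $\alpha\in\SL$. There are three cases for Right's move from $n+d+\alpha$.
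\begin{itemize}
\item If he plays $d$, Left answers $\alpha$ and reaches $n$.
\item If he plays $c$ and $n\geq c$, Left has a move from $n-c$ to some $n'\in Y\cap C'$. The same move now leads to $n'+d+\alpha$, which is in $Y$ by induction.
\item If he plays $c$ and $n<c$, Left answers $\alpha$ and reaches $n+d-c\in C'\cap[2b^2,d)$.
\end{itemize}
The integer $\gcd(a+d,b+d)$ is a multiple of $\gamma$ and is at most $k$, so $[2b^2,d)$ contains every residue modulo it. It follows that $Y$ contains all large elements of $C'$. Hence $X\cap C$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Parts (i) and (ii) follow from Lemmas~\ref{lem:noshort} and~\ref{lem:growth}. They imply (iii) when $k=1$. When $\max\SR\geq3b^2$, the only case left is that of a short relation with $\sigma\leq0$. Then Lemma~\ref{lem:extinction} applies to every class, and $X$ is finite.
\end{proof}

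\begin{proof}[Proof of Theorem~\ref{thm:words}]
If $e>0$, Lemmas~\ref{lem:growth} and~\ref{lem:extinction} give $\bX=[0,\sigma)+\gamma\ZZ$, which proves (i). Since $c\equiv d\equiv-a\equiv-\sigma\pmod\gamma$, we also have $\bU=[-\sigma,0)+\gamma\ZZ$. For $\sigma<\gamma$ these are the sets of the game $(\{\sigma\},\{\gamma-\sigma\})$, and (ii) follows.

Now let $e=0$, so that $a+c=vg$, $b+d=ug$ and $h=k$. As in the proof of Lemma~\ref{lem:extinction}, we have $u,v<b$ and $c,d\geq k$. In particular $g>3b$. For $n\in X_m$, applying \eqref{eq:descent} to $n-a$ and to $n-b$ gives
\[
n=mg+x_1-jk=mg+x_2+i'k,
\]
where $x_1,x_2\in[0,a)$, and where $j\equiv j_m\pmod v$ and $i'\equiv i_m\pmod u$ are nonnegative. So $x=n-mg$ lies in $[i_mk,\,a-j_mk)$. Similarly $U_m\subseteq[mg-b,mg)$, and Lemma~\ref{lem:levels} gives $X=\bigcup_mX_m$. Since $\psi_m(n-b)\equiv x\pmod k$, Lemma~\ref{lem:psi} shows that $(x\bmod k)<\sigma$ when $m$ is large. This proves one inclusion.

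Conversely, let $m=Muv+i_mv+j_mu$ with $M\geq0$, and let $x$ be as in the statement. If Left starts from $mg+x$, Right answers $i_m$ times with $c$ and $j_m$ times with $d$. The heap becomes $Mv(b+d)+x'$, where $x'\equiv x\pmod k$ and $x-i_mk\leq x'\leq x+j_mk$. Hence $x'\in[0,a)$, and this heap is in $X$ by Lemma~\ref{lem:growth}. The formula for $\bX$ follows.

The set $\bX$ has period $uvg=\lcm(a+c,b+d)$. It consists of one block for each $m$, of diameter less than $a$, and distinct blocks are more than $2b$ apart. So any period permutes the blocks. The blocks with $i_m=j_m=0$ have more elements than all the others, so $uvg$ is the least period. Finally, $\bX\subseteq[0,a)+g\ZZ$ and $\bU\subseteq[-b,0)+g\ZZ$. These sets are disjoint, nonempty, and do not cover $\ZZ$. So $\oL$ and $\oP$ occur infinitely often, and $\oR$ does not.
\end{proof}

\section{When the four moves are arbitrary}\label{sec:arbitrary}

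We now drop all assumptions on the sizes of the moves. In this section $c<d$, and we put $l=d-c$ and $S=a+b+c+d$.

\begin{theorem}\label{thm:period}
For every game $(\{a,b\},\{c,d\})$, one of the two pairs $(p,q)=(a+c,\,b+d)$ and $(p,q)=(a+d,\,b+c)$ has both of the following properties:
\begin{enumerate}[(i)]
\item the least period of the outcome sequence divides $\lcm(p,q)$;
\item either $\bX$ is empty, or it contains a whole class modulo $\gcd(p,q)$.
\end{enumerate}
Moreover, the preperiod is $O(S^3)$, with an absolute implied constant.
\end{theorem}

The bound in (i) is attained, by Theorem~\ref{thm:words}(iii). For the proof we view \eqref{eq:rec} as a cellular automaton in the plane. Up to symmetry, its rule is Toom's maximum-of-minima or ``flattening'' rule, described in \cite[Section 5.3]{Pon}. Toom's methods have been applied to related games with random terminal values in \cite{CSS}. We use no result from this literature.

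\subsection{Defects}

A \emph{defect} is an integer $n\in U$ with $n-k,\,n+k\notin U$, or an integer $n\in V$ with $n-l,\,n+l\notin V$. We show that each defect consumes a unit of a discrete perimeter that cannot increase.

\begin{lemma}\label{lem:defects}
There are at most $8S$ defects.
\end{lemma}

\begin{proof}
For a finite set $Z\subseteq\ZZ$, an \emph{$s$-start} of $Z$ is an element $n\in Z$ with $n-s\notin Z$. Their number $\rho_s(Z)$ is the number of maximal progressions of difference $s$ in $Z$, and it equals $|Z+\{0,s\}|-|Z|$. Put
\[
W=Z+\{0,l\},\qquad H=Z+\{0,k\},\qquad Z'=W\cap(W+k).
\]
Counting the set $W+\{0,k\}=H+\{0,l\}$ in two ways gives
\[
\rho_l(Z)+\rho_k(W)=\rho_k(Z)+\rho_l(H).
\]
An $l$-start of $H$ is an $l$-start of $Z$ or of $Z+k$. The same holds for an $l$-start of $Z'$, because it is an $l$-start of $W$ or of $W+k$. If $n$ is an $l$-start of both $H$ and $Z'$, then $n-l\notin Z\cup(Z+k)$ and $n\in W\cap(W+k)$, so $n$ is an $l$-start of both $Z$ and $Z+k$. Therefore
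\[
\rho_l(H)+\rho_l(Z')\leq2\rho_l(Z).
\]
Finally, $\rho_k(W)=\rho_k(Z')+\iota$, where $\iota$ counts the elements $n\in W$ with $n\pm k\notin W$. Together, these three relations give
\begin{equation}\label{eq:perimeter}
\iota\leq\bigl(\rho_k(Z)+\rho_l(Z)\bigr)-\bigl(\rho_k(Z')+\rho_l(Z')\bigr).
\end{equation}

Take $Z=X\cap[0,N]$ with $N$ large. The sets $Z$ and $Z'+a+c$ lie in $[0,N+b+d]$, and they agree on $[b,N]$ by \eqref{eq:rec}. So they differ in at most $2S$ elements. Adding or removing one element changes $\rho_k+\rho_l$ by at most $2$, so \eqref{eq:perimeter} gives $\iota\leq4S$. Since $W+c$ agrees with $U$ up to $N$, there are at most $4S$ defects of the first kind. Exchanging the players gives the same bound for the second kind.
\end{proof}

In particular, the periodic part of the game has no defect.

\subsection{The period}

Call a class $C=r+\gamma\ZZ$, with $0\leq r<\gamma$, \emph{mixed} if it meets both $\bX$ and its complement. Fix a mixed class, and for $t\in\ZZ$ define
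\[
Z_t=\{(i,j)\in\ZZ^2:\ r+t(a+c)+ik+jl\in\bX\},\qquad W_t=Z_t\cup\bigl(Z_t+(0,1)\bigr).
\]
We call $i$ the column and $j$ the row of the cell $(i,j)$. Every element of $C$ is represented by some triple $(t,i,j)$. If $\pi$ is a period of $\bX$, these sets are $\pi$-periodic in each of $t$, $i$ and $j$. The set $W_t$ represents $\bU-c$, so \eqref{eq:rec} becomes
\[
Z_{t+1}=W_t\cap\bigl(W_t+(1,0)\bigr).
\]
A \emph{run} of a set is a maximal vertical interval contained in it, and a \emph{gap} is the interval between two consecutive runs of a column. The absence of defects has two consequences:
\begin{itemize}
\item[(D1)] every gap of $Z_t$ has at least two cells;
\item[(D2)] every cell of $W_t$ has a horizontal neighbor in $W_t$.
\end{itemize}

No $Z_t$ contains a whole column. Indeed, suppose that $n+l\ZZ\subseteq\bX$ with $n\in C$, and let $\alpha\in\SL$. Then $n-\alpha+l\ZZ\subseteq\bU$. So no two consecutive terms of $n-\alpha-c+l\ZZ$ lie outside $\bX$, and by (D1) this progression lies in $\bX$. As $a+c$, $b+c$ and $l$ generate $\gamma\ZZ$, periodicity gives $C\subseteq\bX$, a contradiction.

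Consequently, all runs of $Z_t$ have fewer than $\pi$ cells. We identify a run with its set of rows $R=[x,y]$, and put $R^+=[x,y+1]$. By (D1), the runs of $W_t$ are exactly the sets $R^+$. Two runs $R,R'$ of $Z_t$ in adjacent columns \emph{touch} if $R^+\cap R'^+\neq\emptyset$. The runs of $Z_{t+1}$ in column $i$ are exactly these intersections, for the touching pairs in columns $i-1$ and $i$.

\begin{lemma}\label{lem:chains}
Each run of $Z_t$ touches exactly one run in each adjacent column.
\end{lemma}

\begin{proof}
Call a gap of $Z_t$ in column $i$ a \emph{pocket} if an adjacent column $i'$ of $Z_t$ contains all its rows.

\begin{claim}
No $Z_t$ has a pocket.
\end{claim}

\begin{proof}
Let $[j,j']$ be a shortest pocket, over all $t$. By (D1), $j<j'$. In $W_t$, column $i$ has the gap $[j+1,j']$ and column $i'$ contains $[j,j'+1]$. By (D2), column $i''=2i'-i$ of $W_t$ contains $[j+1,j']$. So the column of $Z_{t+1}$ formed from $i$ and $i'$ has the gap $[j+1,j']$, and the adjacent column formed from $i'$ and $i''$ contains these rows. This is a shorter pocket.
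\end{proof}

If a run touched two runs of one adjacent column, any gap between those two would be a pocket. So each run touches at most one run on each side. Let $\nu_t$ be the number of runs of $Z_t$ up to translation by $\pi\ZZ^2$. Then $\nu_{t+1}$ counts the touching pairs, so $\nu_{t+1}\leq\nu_t$. Since $\nu_{t+\pi}=\nu_t$, equality holds for all $t$. Hence each run touches a run on each side.
\end{proof}

Thus the runs of $Z_t$ split into \emph{chains} $(R_i)_{i\in\ZZ}$, where $R_i=[x_i,y_i]$ lies in column $i$ and touches $R_{i+1}$. Two runs of a chain must be equivalent under $\pi\ZZ^2$, so there are $N\geq1$ and $N'$ with $R_{i+N}=R_i+N'$ for all $i$. We call $\mu=N'/N$ the \emph{slope} of the chain.

The sets $R_{i-1}^+\cap R_i^+$ form a chain of $Z_{t+1}$. To see this, note that the run touching $R_{i-1}^+\cap R_i^+$ on the right comes from a run of $W_t$ in column $i$ at distance at most $1$ from $R_i^+$, and this can only be $R_i^+$ itself. Every chain of $Z_{t+1}$ arises in this way. After $m$ steps, the chain $(R_i)$ has become the chain of $Z_{t+m}$, of the same slope, whose run in column $i$ is
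\begin{equation}\label{eq:evolve}
\Bigl[\ \max_{i-m\leq j\leq i}x_j,\ \ m+\min_{i-m\leq j\leq i}y_j\ \Bigr].
\end{equation}

\begin{lemma}\label{lem:slope}
All chains of all the sets $Z_t$ have the same slope $\mu$, and $\mu=\pm1$. Each chain contains a diagonal $\{(i,\mu i+s):i\in\ZZ\}$, and its sequences $(\mu x_i)$ and $(\mu y_i)$ are nondecreasing.
\end{lemma}

\begin{proof}
For a given chain, $x_j$ and $y_j$ equal $\mu j+O(1)$. So the interval \eqref{eq:evolve} has $m(1-|\mu|)+O(1)$ cells. It is nonempty and has fewer than $\pi$ cells for every $m$, so $\mu=\pm1$.

Since \eqref{eq:evolve} is nonempty, $x_j-y_{j'}\leq|j-j'|$ for all $j,j'$. Hence $x_j-\mu j\leq y_{j'}-\mu j'$ whenever $\mu(j-j')\geq0$. The two sides are periodic in $j$ and in $j'$, so the inequality holds for all $j,j'$. The chain therefore contains the diagonal with $s=\max_j(x_j-\mu j)$.

Two diagonals of opposite slopes have equal or adjacent cells in some column. If both lay in $Z_t$, they would lie in the same chain, which is impossible. So the chains of $Z_t$ have a common slope, and it does not depend on $t$.

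Let $\mu=1$ and $m\geq N$. The maximum in \eqref{eq:evolve} can then be taken over all $j\leq i$, and the minimum over all $j\geq i-m$. So both ends are nondecreasing in $i$. The case $\mu=-1$ is symmetric. Since $Z_0$ has finitely many chains up to translation, the last assertion holds for large $t$, and by periodicity for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}(i) and (ii)]
Let $C$ be a mixed class. Take $(p,q)=(a+c,b+d)$ if its slope is $\mu=1$, and $(p,q)=(a+d,b+c)$ if $\mu=-1$. In both cases $q-p=k+\mu l$, so a diagonal gives a progression $n+(q-p)\ZZ\subseteq\bX$. By \eqref{eq:rec}, if $z-p$ and $z-q$ are in $\bX$, then so is $z$. Hence $n+p+(q-p)\ZZ\subseteq\bX$. Iterating and using periodicity, we obtain $n+\gcd(p,q)\ZZ\subseteq\bX$.

If $\mu=1$, monotonicity gives $R_{i-1}^+\cap R_i^+=[x_i,\,y_{i-1}+1]$. So the set of integers represented by bottom cells of runs is closed under adding $a+c$, and the set represented by top cells is closed under adding $a+c+k+l=b+d$. If $\mu=-1$, the intersection is $[x_{i-1},\,y_i+1]$, and the two increments are $b+c$ and $a+d$. Both sets are periodic, so in either case both are invariant under translation by $\lcm(p,q)$. They determine $\bX\cap C$, because all runs are finite. So $\bX\cap C$ is invariant too.

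We next check that all mixed classes have the same slope. If $n\in X$ and $\gamma\nmid n$, then $n-1\in X$. Indeed, Right can follow on $n-1$ his strategy for $n$, since that strategy always leaves a heap congruent to $n$ modulo $\gamma$, hence nonempty. So for $0\leq r<r'<\gamma$, the set $Z_0$ built from $r$ contains the one built from $r'$. If both classes are mixed, the two sets share a diagonal. A diagonal lies in a single chain and determines its slope, so the slopes agree.

Finally, $\gamma$ divides $p$ and $q$. So a class that is not mixed imposes no further condition on the period, and it provides (ii) whenever it lies in $\bX$. If no class is mixed, either pair will do. As $\bU=\bX+\SR$, every period of $\bX$ is a period of the outcome sequence.
\end{proof}

\subsection{The preperiod}

Away from the defects, the corners of the sets $Z_t$ move along straight lines. This yields a linear recurrence. Let $E$ be the shift operator, $(Ef)(n)=f(n+1)$, and put
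\[
Q=(E^k-1)(E^l-1)\prod_{\alpha\in\SL,\ \beta\in\SR}(E^{\alpha+\beta}-1).
\]

\begin{lemma}\label{lem:linear}
We have $(Q1_X)(n)=(Q1_U)(n)=0$ for all but $O(S)$ integers $n\geq0$.
\end{lemma}

\begin{proof}
Choose labellings $\SL=\{\alpha,\alpha'\}$ and $\SR=\{\beta,\beta'\}$. Put $s=\alpha+\beta$, $\kappa=\alpha'-\alpha$, $\lambda=\beta-\beta'$, and
\[
K^+=\{z\in X:\ z+\kappa,\,z+\lambda,\,z+\kappa+\lambda\notin X\},\qquad K^-=\{z\notin X:\ z-\kappa,\,z-\lambda\in X\}.
\]
Let $W=U-\beta$ and $X'=X-s$. For $z\geq S$, we have $z\in W$ if and only if $z$ or $z+\lambda$ is in $X$, and $z\in X'$ if and only if $z$ and $z-\kappa$ are both in $W$. Suppose that $z\geq3S$ and that none of $z$, $z+\lambda$, $z+\beta$, $z-\kappa+\beta$ is a defect. By Lemma~\ref{lem:defects}, this excludes $O(S)$ values of $z\geq0$.
\begin{itemize}
\item Let $z\in K^+$. Then $z+2\lambda\notin X$. So $z\in W$ and $z+\kappa,\,z+\lambda\notin W$, which forces $z-\kappa\in W$. Hence $z\in X'$, while $z+\kappa$, $z+\lambda$ and $z+\kappa+\lambda$ are not in $X'$. That is, $z+s\in K^+$.
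\item Let $z\in K^-$. Then $z+\lambda\notin X$. So $z\notin W$, while $z-\kappa$, $z-\lambda$ and $z-\kappa-\lambda$ are in $W$. This forces $z-2\kappa\in W$. Hence $z\notin X'$ and $z-\kappa,\,z-\lambda\in X'$. That is, $z+s\in K^-$.
\end{itemize}
Along each of the $s$ classes modulo $s$, entries into $K^\pm$ alternate with exits from it. There are $O(S)$ exits in total, so $(E^s-1)1_{K^\pm}$ vanishes at all but $O(S)$ points of $\NN$.

The four labellings give eight sets $K^\pm$. Consider a square $\{n,\,n+k,\,n+l,\,n+k+l\}$, and give its vertices the signs $+,-,-,+$. The signed sum of $1_X$ over the square is $((E^k-1)(E^l-1)1_X)(n)$. Checking the possible patterns shows that it can also be computed as follows: add the sign of a vertex if it is the only vertex in $X$, and subtract the sign of each vertex outside $X$ whose two neighbors are in $X$. So $(E^k-1)(E^l-1)1_X$ is a signed sum of translates of the eight functions $1_{K^\pm}$. This proves the statement for $X$.

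The operator $Q$ is symmetric in the two players, so the statement also holds for $Y$. It holds for $U$ because $Q$ annihilates constants.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:period}]
Let $D\leq3S$ be the degree of $Q$. By Lemma~\ref{lem:linear}, there is an interval $I\subseteq\NN$ of $D^2+S$ integers, with $\min I=O(S^3)$, on which $Q1_X$ and $Q1_U$ vanish. Let $\xi$ and $\eta$ be the solutions of $Qf=0$ on $\ZZ$ that agree with $1_X$ and $1_U$ on $I$. Consider the two sequences
\[
\xi(n)-\eta(n-a)\eta(n-b),\qquad 1-\eta(n)-\bigl(1-\xi(n-c)\bigr)\bigl(1-\xi(n-d)\bigr).
\]
Since constants are solutions, both lie in the span of the products of two solutions. This space is invariant under $E$ and has dimension at most $D^2$, so each of its elements satisfies a monic linear recurrence of order at most $D^2$. The two sequences vanish on the last $D^2$ integers of $I$, hence on all later integers.

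So $\xi$ and $\eta$ obey the recursion of the game, and they equal $1_X$ and $1_U$ from $\min I$ on. If $\pi$ is an eventual period, then $(E^\pi-1)\xi$ and $(E^\pi-1)\eta$ are solutions of $Qf=0$ that vanish for large $n$. As $Q$ has a nonzero constant term, they vanish everywhere. The preperiod is therefore at most $\min I$.
\end{proof}

\begin{corollary}\label{cor:algo}
Let $|\SL|=|\SR|=2$. One can decide whether the game is strongly dominated, weakly dominated, fair or ultimately impartial, and name the dominating player if there is one, in time polynomial in $\min(b,d)$ and $\log\max(b,d)$.
\end{corollary}

\begin{proof}
By symmetry, assume that $b\leq d$. If $d\geq3b^2$, test the relations with $u+v\leq a+1$, and apply Theorems~\ref{thm:criterion} and~\ref{thm:words}. Otherwise $S=O(b^2)$, and by Theorem~\ref{thm:period} it suffices to compute the first $O(S^3)$ outcomes.
\end{proof}

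\subsection{The number of incomparable pairs}

Adding a constant to Left's moves and subtracting it from Right's moves does not change the four sums $\alpha+\beta$. In such a family of games, dominance passes from Left to Right within a window whose length we can bound.

\begin{theorem}\label{thm:threshold}
Let $g=\max\bigl(\gcd(a+c,b+d),\,\gcd(a+d,b+c)\bigr)$. For $-a<t<c$, let $G_t=(\{a+t,b+t\},\{c-t,d-t\})$. There is an integer $t_0$ such that Left strongly dominates $G_t$ when $t<t_0$, and Right strongly dominates $G_t$ when $t\geq t_0+g-1$. In particular, if $g=1$, one of the players strongly dominates $(\{a,b\},\{c,d\})$.
\end{theorem}

\begin{proof}
Let $X^{(t)}$ be the set $X$ of the game $G_t$. We claim that $X^{(t)}+\{0,1\}\subseteq X^{(t+1)}$. Let $n\in X^{(t)}$ and $\varepsilon\in\{0,1\}$. When Left starts $G_{t+1}$ from $n+\varepsilon$, Right imagines the corresponding play of $G_t$ from $n$ and follows his winning strategy. After a move of Left, the real heap equals the imagined heap plus $\varepsilon-1$, so her move is legal in the imagined play. After a move of Right, it equals the imagined heap plus $\varepsilon$, so his move is legal in the real play. This proves the claim.

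Let $t_0$ be the least $t$ for which $X^{(t)}$ is infinite, or $t_0=c$ if there is none. By Theorem~\ref{thm:period}(ii), an infinite set $X^{(t_0)}$ contains all large terms of a progression of difference at most $g$. For $t\geq t_0+g-1$, the set $X^{(t)}$ contains $X^{(t_0)}+[0,g)$, so it is cofinite.
\end{proof}

\begin{corollary}\label{cor:count}
Among the $\binom N2^2$ games with $|\SL|=|\SR|=2$ and all moves at most $N$, the number with incomparable sets is $\Omega(N^3)$ and at most $16N^3(1+\ln2N)$. Hence each player strongly dominates a proportion $\frac12-O(\frac{\log N}N)$ of these games.
\end{corollary}

\begin{proof}
A family $(G_t)$ is determined by any three of its four sums, and these lie in $[1,2N]$. By Theorem~\ref{thm:threshold}, it contains fewer than $\gcd(a+c,b+d)+\gcd(a+d,b+c)$ incomparable pairs. So their total number is at most
\[
2\cdot2N\sum_{p,q\leq2N}\gcd(p,q)\ \leq\ 4N\sum_{j\leq2N}j\Bigl(\frac{2N}j\Bigr)^2\ \leq\ 16N^3(1+\ln2N).
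\]
For the lower bound we use the pairing strategy of \cite[Lemma 16]{DHNP}. In the $\Omega(N^3)$ games with $a+d=b+c$, the second player wins every multiple of $a+d$ by completing each move to this sum. The last statement follows by exchanging the players.
\end{proof}

\begin{remark}
We do not know whether the logarithm can be removed. We also have no general arithmetic criterion for the games with $b\geq a+2$ and $\max\SR<3b^2$ that have a short relation but none with positive slack. For each $\{a,b\}$ there are finitely many of them, and Corollary~\ref{cor:algo} decides them.
\end{remark}

\section{When the sets have other sizes}\label{sec:sizes}

If $\SL$ is fixed, the interval argument behind Theorem~\ref{thm:DHNP} extends to any number of moves for Right.

\begin{proposition}
Let $a<b$ be elements of $\SL$, let $k=b-a$, and let $\SR=\{c_1,\ldots,c_s\}$. For $w\in\ZZ^s$, put $f(w)=\sum_iw_i(a+c_i)$. If $|f(w)|\geq b$ for every $w\neq0$ with $\max_i|w_i|<b/k$, then $\SL\succ\SR$. In particular, for fixed $\SL$ and $s$, this conclusion holds for all but $O(N^{s-1})$ sets $\SR\subseteq[1,N]$ of size $s$.
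\end{proposition}

\begin{proof}
Extra moves cannot harm Left, so we may take $\SL=\{a,b\}$. For $w\in\NN^s$ with coordinate sum $|w|$, let $I_w=f(w)+[k|w|,a)$. Only finitely many of these intervals are nonempty. We show by induction that every $n\in X$ lies in one of them.

This is clear if $n<a$. Otherwise $n-a\in U$, so $n\geq a+c_i\geq b$ for some $i$, and $n-b\in U$. Applying the induction hypothesis to Right's winning answers gives nonzero $w,w'\in\NN^s$ with
\[
n\in f(w)+[k|w|-k,\,a)\qquad\text{and}\qquad n\in f(w')+[k|w'|,\,b).
\]
Then $|w|,|w'|<b/k$ and $|f(w-w')|<b$. So $w=w'$ and $n\in I_w$. The sets that violate the hypothesis lie on finitely many hyperplanes, which gives the count.
\end{proof}

When both sets vary the picture is different, and Corollary~\ref{cor:count} does not extend to larger sets.

\begin{theorem}
Fix $r,s\geq1$, and choose subsets $\SL,\SR$ of $[1,N]$ of sizes $r,s$ uniformly at random. If $r=s=2$, or if $\min(r,s)=1<\max(r,s)$, the probability that they are incomparable is $O(\frac{\log N}N)$. In all other cases it stays bounded away from $0$ as $N\to\infty$.
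\end{theorem}

\begin{proof}
The case $r=s=2$ is Corollary~\ref{cor:count}. In a game $(\{a\},\{c\})$, every multiple of $a+c$ has outcome $\oP$, so the sets are incomparable.

Let $r\geq2$ and $s=1$. By \cite[Theorem 18]{DHNP}, $\{a,b\}\succ\{c\}$ whenever $\gcd(a+c,b+c)\leq c$, and extra moves cannot harm Left. For each $c$, at most $\sum_{j>c}(2N/j)^2\leq4N^2/c$ pairs $(a,b)$ violate this inequality. Summing over $c$ gives the bound.

By symmetry, it remains to treat $r\geq2$ and $s\geq3$. Let $M=\lfloor N/26\rfloor$. Choose integers $a\in[3M,4M]$ and $P\in[25M,26M]$, a set $A\subseteq[11M,12M]$ of size $r-1$, and a set $B\subseteq[10M,13M]$ of size $s-1$ with $\min B\leq11M$ and $\max B\geq12M$. Put
\[
\SL=\{a\}\cup A,\qquad\SR=\{P-a\}\cup(P-B).
\]
These choices give $\Omega(N^{r+s})$ distinct games. We claim that in each of them $X$ equals $X^*=[0,a)+P\NN$, which is neither finite nor cofinite.

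Since $a\geq3M$, the set $K=[0,a)-B$ is an interval. It contains $[-12M,\,a-11M)$ and is contained in $[-13M,-6M)$. Let
\[
U^*=X^*+\SR=\bigcup_{j\geq1}\bigl(jP+([-a,0)\cup K)\bigr).
\]
As the recursion for $X$ has a unique solution, it suffices to show that $n\in X^*$ if and only if all legal moves of Left from $n$ lead to $U^*$.

Left has no move from $[0,a)$. From $jP+[0,a)$ with $j\geq1$, the move $a$ leads to $jP+[-a,0)$, and every move in $A$ leads to $jP+K$. Conversely, let $n\notin X^*$, so that $n\geq a$. If $n-a\in U^*$, then $n-a\in jP+K$ for some $j\geq1$. For $b\in A$ we have $7M\leq b-a\leq9M$. Hence $n-b$ lies in $jP+[-22M,-13M)$, so it is nonnegative and not in $U^*$.
\end{proof}

\end{document}
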